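# Natural Direct and Indirect Effects without Cross-World Independence: A Sharp Design Criterion for Cumulative Mediators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ratio of mediator probability weighting identifies natural direct and indirect effects under post-treatment confounding by assuming independence across treatment conditions. I determine when the timing of a study can replace that untestable assumption. The setting has a binary mediator recorded in every period, no anticipation of treatment, ignorability and positivity of the mediator within the treated condition, and an outcome that is Lipschitz in cumulative exposure to the mediator. For every randomized distribution of starting dates and follow-up lengths, the smallest worst-case mean squared identification error equals an explicit index of the design, up to absolute constants. The lower bound holds even with unlimited experimentation. One weight, whose numerator uses only the unit's own pretreatment mediator frequency, attains this order for all designs at once. With staggered entry and log-uniform follow-up lengths, the error vanishes in long studies exactly when the starting date has asymptotically full entropy. For the indirect effect, the upper bound also allows self-selected starting dates. When the mediator is a time average with bounded variance, the best randomized design over $T$ periods has normalized mean squared error $\{2+o(1)\}/\log T$, and the original weight comes asymptotically within a factor of two of it. These are population-level results that average over windows of follow-up. No comparable guarantee exists at a single fixed follow-up length.

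**Key Words**: Causal inference; Cross-world independence; Identification; Mediation; Post-treatment covariates; Selective prediction; Staggered entry; Time-varying mediators.

## 1. Introduction

Suppose that a family support program raises children's achievement, and we ask how much of the gain comes from better school attendance. The answer depends on the achievement a child would reach in the program if attendance followed the course it would have taken without the program. This quantity combines the child's response under one condition with the child's behavior under the other. Randomization reveals each of these separately, but not how they are paired within children.

Hong (2010) proposed to recover its mean by reweighting the treated units, and extended the weight to post-treatment covariates such as health. The extension assumes that, given pretreatment information, attendance without the program is independent of health in the program. Hong suggested that a suitable research design, with good pretreatment measurements, could make this approximately true. Can a design guarantee that the assumption is unnecessary, whatever the dependence between the two conditions? If so, which designs do?

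I answer both questions for mediators that are recorded repeatedly and act through their accumulation. Dependence across conditions matters only through the part of the untreated mediator that cannot be forecast from the unit's past. A bounded sequence can be unpredictable over one week, or over one year, but it cannot be highly unpredictable over all lengths of time at once. A study that covers many starting dates and many lengths of follow-up therefore limits the total effect of this dependence. No stationarity is required, and treatment effects may carry over indefinitely.

Under the three assumptions of Section 2·3, the worst-case error of the best method is comparable to an explicit index of the design (Theorems 1 and 2). For staggered entry with log-uniform follow-up, the index is determined up to constants by the entropy of the starting date (Theorem 3). For time-averaged mediators and randomized timing, I bound the bias of Hong's own weight without its independence assumptions across conditions, and I find the sharp constant for the best method (Theorem 4). Theorem 5 shows that three natural extensions are impossible.

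Section 2 defines the effects and states the assumptions. Section 3 discusses earlier work. Section 4 gives the results and an analytic procedure, and Section 5 concludes. Proofs are in the appendices.

## 2. Natural Effects over a Window of Time: An Illustrative Application

### 2·1 Notation

A district keeps records for periods $1,\dots,T$ and enrolls children in the program at different dates. Let $M_t=1$ if a child who is never enrolled would attend school in period $t$, and let $M_t=0$ otherwise. Write $M=(M_1,\dots,M_T)$, and set $M_t=0$ outside $1,\dots,T$. Let $H_s$ be the child's untreated record through period $s$. It contains $M_1,\dots,M_s$ and all covariates measured by then. Within each period, treatment is decided first, covariates $L_t$ are recorded next, and the mediator comes last.

A *window* is an interval $I=\{s+1,\dots,s+d\}\subseteq\{1,\dots,T\}$, of length $|I|=d$. Condition $a=1$ means that treatment begins in period $s+1$ and continues through $I$. Condition $a=0$ means no treatment. Let $Z_a$ be the mediator path during $I$ under condition $a$, so that $Z_0=(M_{s+1},\dots,M_{s+d})$. Let $Y_{az}$ be the outcome at the end of $I$ under condition $a$ when the path is set to $z$. I suppress the dependence of these variables on $I$. Units do not interfere with one another, and outcomes and weighted outcomes are taken to be integrable.

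Each unit in the treated group has a window $\mathbf I$. Its distribution $\rho$ is the *design*. The design is *randomized* if $\mathbf I$ is independent of the unit's baseline covariates and potential variables.

### 2·2 Natural Direct Effects and Natural Indirect Effects

Put
$$\psi(I)=E(Y_{1Z_0}\mid \mathbf I=I).$$
The natural indirect effect is $E(Y_{1Z_1}\mid\mathbf I=I)-\psi(I)$, and the natural direct effect is $\psi(I)-E(Y_{0Z_0}\mid \mathbf I=I)$ (Robins & Greenland, 1992; Pearl, 2001).

The mean of $Y_{1Z_1}$ is observed. An error in $\psi(I)$ therefore produces an error of the same size in the indirect effect. The same holds for the direct effect whenever the total effect is identified, as it is with a randomized design and a randomized control group. I accordingly study $\psi(I)$.

### 2·3 Assumptions

**Assumption 1** (Consistency and no anticipation). A unit with window $I$ displays $H_s$ before treatment, then the path $Z_1$, and then the outcome $Y=Y_{1Z_1}$.

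Let $F_j$ contain $\mathbf I$ and everything recorded before the $j$th mediator value $Z_{1j}$ of the window, including post-treatment covariates. Define
$$q_j(u)=pr(Z_{1j}=u\mid F_j),\qquad \hat p=\frac1d\sum_{t=s-d+1}^{s}M_t .$$
Thus $\hat p$ is the child's attendance rate over the $d$ periods before enrollment.

**Assumption 2** (Ignorability and positivity of the mediator within the treated condition). For every $z\in\{0,1\}^d$ and $j\le d$, $Y_{1z}$ is independent of $Z_{1j}$ given $F_j$, on the event that $Z_{1i}=z_i$ for all $i<j$. Moreover, $q_j(1)>0$ if $\hat p>0$, and $q_j(0)>0$ if $\hat p<1$.

Randomizing the mediator would enforce Assumption 2. For the third assumption, measure the distance between two paths by the largest gap between their cumulative exposures:
$$\|z-z'\|=\max_{k\le d}\frac1d\Big|\sum_{j=1}^k(z_j-z_j')\Big| .$$

**Assumption 3** (Cumulative response). The function $m(z)=E(Y_{1z}\mid \mathbf I,H_s,Z_0)$ satisfies $|m(z)-m(z')|\le B\|z-z'\|$ for all $z,z'$, where $B$ is a random variable with $E(B^2\mid\mathbf I)\le\lambda^2$.

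By Jensen's inequality, it is enough that $Y_{1z}$ itself satisfy such a bound. That sufficient condition concerns the treated condition alone and places no restriction on its dependence with the control condition. Here are three examples. In each, all coefficients, functions and errors may depend arbitrarily on $M$.

* If $Y_{1z}=\alpha+\gamma\bar z$, where $\bar z$ is the average of the path, take $B=|\gamma|$.
* If $Y_{1z}=\alpha+d^{-1}\sum_j\gamma_jz_j$, summation by parts gives $B=|\gamma_d|+\sum_{j<d}|\gamma_{j+1}-\gamma_j|$.
* Let $U_k=d^{-1}\sum_{j\le k}z_j$. Suppose that health evolves as $V_k=V_{k-1}+d^{-1}f_k(V_{k-1},U_{k-1})+\epsilon_k$ and that $Y_{1z}=g(V_d,U_d)$. If $f_k$ and $g$ are 1-Lipschitz in each argument, induction gives $B=(1+1/d)^d<3$.

Treatment-mediator interaction and feedback between mediator and covariates are thus allowed. Outcomes that grow with the length of the window should be expressed per period. The natural effects themselves may be of order $\lambda$ in every window.

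## 3. Existing Approaches

### 3·1 Assumptions, Alternative Estimands, and Bounds

With a post-treatment confounder, natural effects are generally unidentified even under independent structural errors (Avin, Shpitser, & Pearl, 2005). Identification can be restored by excluding interactions (Robins, 2003), by independence across conditions (Hong, 2010; Robins & Richardson, 2010), or by monotonicity of a binary confounder (Tchetgen Tchetgen & VanderWeele, 2014). Hong's conditions are that $Y_{1z}$ be independent of $Z_0$ given all covariates (Assumption 7\* of that paper), and that $Z_0$ be independent of the post-treatment covariates under treatment given the pretreatment covariates (Assumption 9).

Without these conditions, Hong's weight targets an effect defined by a random draw of the mediator (VanderWeele, Vansteelandt, & Robins, 2014). Such an indirect effect can be nonzero when no individual has an indirect effect (Miles, 2023). One may instead vary the dependence in a sensitivity analysis (Hong, Yang, & Qin, 2023) or report bounds (Miles, Kanki, Meloni, & Tchetgen Tchetgen, 2017; Levis & Bonvini, 2026). These methods describe the ambiguity in a given study. My question is which designs force it to be small.

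### 3·2 Designs and Forecasts

Crossover designs recover natural effects if treatment does not carry over and units are stable between periods (Robins & Greenland, 1992; Imai, Tingley, & Yamamoto, 2013). Follmann (2006) used baseline measurements to predict an unobserved intermediate response. The difference-in-differences method of Deng, Wei, and Ouyang (2026) uses pretreatment data, but retains a restriction across conditions and excludes post-treatment confounders. For total effects, Chen (2023) showed that random treatment timing yields guarantees for synthetic control without an outcome model.

The forecasting idea that I use is due to Drucker (2013). At a random time and a random scale, the average of any bounded sequence of length $T$ can be predicted by the preceding average with mean squared error $O(1/\log T)$. Qiao and Valiant (2019) proved this order optimal, and Liu and Qiao (2025) studied restricted prediction times. Chen, Valiant, and Valiant (2020) computed nearly optimal linear forecasts for a given sampling distribution by semidefinite programming. They asked for interpretable properties of that distribution that decide whether the error can vanish. For distributions over windows, Appendices 1 and 2 supply such a property.

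My proofs also adapt classical tools: the square-function estimates of Dorronsoro (1985) and Jones (1990), the Carleson measure duality in Coifman, Meyer, and Stein (1985), and the $L\log L$ theorem of Stein (1969). I prove the discrete versions that I need.

## 4. Weighting without Independence across Conditions

### 4·1 A Weight Based on the Unit's Own Past

For a treated unit, define
$$W=\prod_{j=1}^d\frac{\hat p^{\,Z_{1j}}(1-\hat p)^{1-Z_{1j}}}{q_j(Z_{1j})},\qquad b(I)=E(WY\mid\mathbf I=I)-\psi(I), \tag{1}$$
with $0^0=1$. As in Hong's weight, the denominator adjusts for post-treatment covariates. The numerator requires neither a model nor a control group.

For an interval $J$ and a design $\rho$, put
$$\phi(J)=|J|\sum_{I\supseteq J}\frac{\rho(I)}{|I|^2},\qquad c_t=\max_{J\ni t}\phi(J),\qquad \mathcal C(\rho)=\sum_{t=1}^Tc_t. \tag{2}$$
I call $\mathcal C(\rho)$ the *concentration* of the design. An unforeseen unit shock that lasts through $J$ changes the mediator average of a window $I\supseteq J$ by $|J|/|I|$. Hence $\phi(J)$ is the mean squared disturbance to such windows per period of shock, and $\mathcal C$ charges each period for the most damaging shock that could pass through it. The index is convex in $\rho$ and equals 1 for a single window, so $0<\mathcal C(\rho)\le1$.

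**THEOREM 1.** There is an absolute constant $C_0$ with the following property. Let the mediator be binary, let Assumptions 1–3 hold, and let $\rho_M$ be the conditional distribution of $\mathbf I$ given $M$. Then
$$\sum_I\rho(I)\,b(I)^2\le C_0\lambda^2\,E\{\mathcal C(\rho_M)\}.$$
For a randomized design the right side is $C_0\lambda^2\mathcal C(\rho)$.

Appendix 1 contains the proof. The theorem does not assume that treatment timing is ignorable. Selection enters the bound only through $\rho_M$.

### 4·2 A Matching Lower Bound for Every Design

An *experiment* is any rule that starts or stops treatment and sets mediator values on the basis of a unit's record so far and external randomization. A *method* receives the exact distribution of the data from every experiment and returns numbers $\hat\psi(I)$. For a randomized design let
$$R(\rho)=\inf_{\text{methods}}\ \sup_{\text{populations}}\ \sum_I\rho(I)\{\hat\psi(I)-\psi(I)\}^2,$$
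where the populations have a binary mediator and satisfy Assumptions 1–3. This is the error that remains after unlimited sampling and experimentation.

**THEOREM 2.** For every $T$ and every randomized design $\rho$,
$$\frac{\lambda^2}{32}\,\mathcal C(\rho)\le R(\rho)\le C_0\lambda^2\,\mathcal C(\rho).$$
More specifically, two such populations give the same distribution of data in every experiment and have $\psi(I)=\tau(I)$ and $\psi(I)=-\tau(I)$, where $0\le\tau(I)\le\lambda/2$ and $\sum_I\rho(I)\tau(I)^2\ge\lambda^2\mathcal C(\rho)/32$.

Appendix 2 contains the proof. The weight (1) does not depend on the design, yet it is optimal up to a constant for every design.

The last inequality also gives $\sum_I\rho(I)\tau(I)\ge\lambda\mathcal C(\rho)/16$. Thus, for fixed $\lambda>0$ and a sequence of randomized designs, the design-averaged natural effects can be recovered with uniformly vanishing error **if and only if** $\mathcal C(\rho)\to0$. With a single window, pretreatment covariates and site indicators may help in a particular population, but they cannot guarantee a small error.

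### 4·3 Staggered Entry and Self-Selected Starting Dates

The criterion requires variation in both the length and the start of the window.

**THEOREM 3.**

(a) For every design and every integer $n\ge1$, $\mathcal C(\rho)\ge\rho\{I:n\le|I|<2n\}/8$.

(b) Let $N\ge2$ be a power of two, $T=5N$, and $h=\sum_{d=1}^{4N}1/d$. Let the first treated period have any distribution $\pi$ on $\{1,\dots,N\}$. Independently, let the length equal $d\le4N$ with probability $1/(hd)$. With $\kappa=\sum_t\pi(t)\log\{N\pi(t)\}$,
$$\frac{1+\kappa}{256\,h}\le\mathcal C(\rho)\le\frac{80(1+\kappa)}{h}.$$

Appendix 3 contains the proof. Here $h$ is of order $\log N$, and $\kappa$ is $\log N$ minus the entropy of the starting date. In these designs the error therefore vanishes exactly when that entropy is $\{1-o(1)\}\log N$.

If units remain in treatment after entry, the length of the window is the analyst's choice, and every length can be analyzed for every unit. Let $\overline{b^2}(d)$ be the squared bias at length $d$, averaged over starting dates. Let $\bar\kappa$ be $\log N$ minus the conditional entropy of the starting date given $M$. Applying Theorem 3(b) to $\rho_M$ in Theorem 1 gives
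$$\sum_{d=1}^{4N}\frac{\overline{b^2}(d)}{d}\le80\,C_0\lambda^2(1+\bar\kappa). \tag{3}$$

Give length $d$ the mass $1/d$. The total mass grows like $\log N$. By (3), the lengths at which the root mean squared bias exceeds $\epsilon\lambda$ have mass at most $80C_0(1+\bar\kappa)/\epsilon^2$.

Families may even choose their starting dates in light of future attendance. If no date has conditional probability above $\Gamma/N$ given $M$, then $\bar\kappa\le\log\Gamma$. The averaged bias of the indirect effect then vanishes whenever $\Gamma=N^{o(1)}$.

### 4·4 The Original Weight and the Sharp Constant

I now turn to a scalar mediator, as in Hong (2010). In this subsection the design is randomized and gives every window positive probability, and a randomized control group is followed throughout. The $M_t$ are real, with variance at most $\sigma^2$. The outcome depends on the path only through its average. Accordingly $Z_a$ denotes that average, $Y_{1z}$ is defined for real $z$, and the norm in Assumption 3 is the absolute value. Recorded variables take countably many values.

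Let $L$ be a set of post-treatment covariates. With $H_s$ as the pretreatment covariate, Hong's weight is
$$W_H=\frac{pr(Z_0=z\mid\mathbf I,H_s)}{pr(Z_1=z\mid\mathbf I,H_s,L)}\quad\text{at } z=Z_1 .$$
Write $b_H(I)=E(W_HY\mid\mathbf I=I)-\psi(I)$.

**Assumption 2\*** (Scalar version of Assumption 2). For every $z$, $Y_{1z}$ is independent of $Z_1$ given $(\mathbf I,H_s,L)$, and the denominator above is positive wherever the numerator is.

**THEOREM 4.** In the setting of this subsection:

(a) Under Assumptions 1, 2\*, and 3,
$$\sum_I\frac{b_H(I)^2}{|I|+2}\le4\lambda^2\sigma^2T.$$
If $m(z)$ is affine in $z$, with possibly random coefficients, 4 can be replaced by 2.

(b) Under Assumptions 1 and 3, the bound with constant 2 holds for the bias of the mean outcome in the experiment that gives treatment and sets the mediator to $E(Z_0\mid\mathbf I,H_s)$.

(c) Two populations satisfy Assumptions 1, 2\*, and 3 with affine $m$, give the same distribution of data in every experiment, and have $\psi(I)=\pm\tau(I)$, where $\tau(I)^2\ge2\lambda^2\sigma^2/(\log T+4)$ for every window.

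Consequently, for $T\ge8$, the smallest worst-case mean squared error over designs and methods lies between
$$\frac{2\lambda^2\sigma^2}{\log T+4}\qquad\text{and}\qquad\frac{2\lambda^2\sigma^2}{\log T-2}.$$

Appendix 4 contains the proof. The upper bound uses $\rho(I)\propto1/(|I|+2)$. In that design Hong's weight is asymptotically within a factor of two of the best method, and it is asymptotically optimal for affine responses.

Part (a) uses Assumption 3 only at values to which the numerator gives positive probability. Suppose that one keeps Hong's Assumption 7\* and drops only Assumption 9. At those values, $m(z)$ is then a conditional average of the observed regression $E(Y\mid\mathbf I,H_s,L,Z_1=z)$. It suffices that this regression be $\lambda$-Lipschitz in $z$, which is a property of the observed distribution.

### 4·5 Limits of the Approach

**THEOREM 5.** For each statement below, there are two populations with a binary mediator that satisfy Assumptions 1 and 2, give the same distribution of data in every experiment, and have the stated properties in every window.

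(a) $|Y_{1z}-Y_{1z'}|\le\lambda|z_d-z_d'|$, and $\psi(I)=\pm\lambda/2$.

(b) $|Y_{1z}-Y_{1z'}|\le\lambda d^{-1}\sum_j|z_j-z_j'|$, and $\psi(I)=\pm\lambda/2$.

(c) $|Y_{az}-Y_{az'}|\le\lambda\|z-z'\|$ for $a=0,1$, and $E(Y_{0Z_1})=\pm\lambda/4$.

Appendix 5 contains the proof. By (a), no design gives a vanishing worst-case error for a mediator that acts at one instant. By (b), it is not enough that each period have a small influence. By (c), the two usual decompositions of the total effect behave differently. The one based on $Y_{1Z_0}$ can be recovered by design, while the one based on $Y_{0Z_1}$ cannot. A unit has an untreated past from which to forecast, but no treated past.

### 4·6 Analytic Procedure

The analyst first computes $\hat p$ for each treated unit and each length of follow-up, and estimates the probabilities $q_j$ from the treated records. Within each window, the mean of $Y-WY$ estimates the indirect effect. With a randomized design and control group, the mean of $WY$ minus the control mean estimates the direct effect. No outcome model is fitted.

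The constant $C_0$ from my proof is large, but an application need not use it. Let $Z^*$ consist of $d$ independent Bernoulli draws with probability $\hat p$. Appendix 1 shows that
$$b(I)^2\le\lambda^2E(\|Z^*-Z_0\|^2\mid\mathbf I=I). \tag{4}$$
Under randomization the control group displays both $\hat p$ and $Z_0$. Given $\lambda$, the right side can therefore be estimated for each window and reported with the effect estimate.

The variance of the product weight can grow exponentially with $d$. If the mediator can be assigned with probability $\hat p$ in each period, the weight is 1 and the analysis is a comparison of means.

## 5. Conclusion

Under Assumptions 1–3, a design can take the place of independence across conditions, and the concentration (2) measures how well it does so. The lower bound allows every experiment, and one ratio of mediator probabilities matches it up to a constant. For time-averaged mediators with randomized staggered entry, Hong's original weight is approximately valid at most time scales of a long study even when its assumptions across conditions fail.

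The guarantee has a high cost. In the setting of Theorem 4, a worst-case root mean squared error of $\epsilon\lambda\sigma$ requires on the order of $\exp(2/\epsilon^2)$ periods, and no design can do better. In studies of ordinary length, the estimable bound (4) will be the more useful statement. Efficient estimation from finite samples, and faster rates under restrictions that can be checked in the control group, remain to be studied.

## Appendix 1
## Proof of Theorem 1

For a sequence $x\in[0,1]^{\mathbb Z}$ and a window $I=\{s+1,\dots,s+d\}$, let $\hat p$ be the mean of $x_{s-d+1},\dots,x_s$, and put
$$e_x(I)=\max_{k\le d}\frac1d\Big|\sum_{j=1}^k(x_{s+j}-\hat p)\Big|.$$

**LEMMA 1.** There is an absolute constant $C_2$ such that $\sum_I\rho(I)e_x(I)^2\le C_2\,\mathcal C(\rho)$ for all $x$ and $\rho$.

*Proof.* A *block* is a set $\{k2^n+1,\dots,(k+1)2^n\}$ with $k\in\mathbb Z$ and $n\ge0$. For a block $Q$, let $Q^*$ be the union of $Q$ and the seven blocks of the same length on each side. Define
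$$\beta(Q)=\inf_{p\in\mathbb R}\ \max_{J\subseteq Q^*}\frac1{|Q|}\Big|\sum_{t\in J}(x_t-p)\Big|,$$
where $J$ ranges over intervals.

*Step 1.* I first show that every finitely supported $x$ satisfies
$$\sum_Q|Q|\beta(Q)^2\le C_1\sum_tx_t^2 \tag{5}$$
for an absolute constant $C_1$.

For a block $P$ of length at least 2, let $\chi_P$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere. Put $\delta_P=|P|^{-1}\sum_tx_t\chi_P(t)$. Telescoping the block means gives $x=\sum_P\delta_P\chi_P$, with absolute convergence at each point. Orthogonality gives $\sum_P|P|\delta_P^2\le\sum_tx_t^2$.

Write $P\sim Q$ if $\chi_P$ is not constant on $Q^*$. For $u\in\{2^i:i\in\mathbb Z\}$ let
$$\gamma_u(Q)=\Big(\sum_{P\sim Q,\ |P|=u|Q|}\delta_P^2\Big)^{1/2}.$$
The terms with $P\not\sim Q$ add up to a constant on $Q^*$, which I take as $p$. Fix an interval $J\subseteq Q^*$. Among blocks of a given length, at most two have $\sum_{t\in J}\chi_P(t)\ne0$. Each such sum is at most $\min(|P|,15|Q|)$ in absolute value. Hence
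$$\beta(Q)\le30\sum_u\min(u,1)\,\gamma_u(Q).$$

The function $\chi_P$ has three jumps, and each integer belongs to 15 of the sets $Q^*$ of a given length. So each $P$ satisfies $P\sim Q$ for at most 45 blocks $Q$ of that length. It follows that
$$\sum_Q|Q|\gamma_u(Q)^2\le\frac{45}{u}\sum_tx_t^2 .$$
Minkowski's inequality now gives (5), because $\sum_u\min(u,1)u^{-1/2}<\infty$.

*Step 2.* Let $x\in[0,1]^{\mathbb Z}$, and let $P$ be a block. If $Q\subseteq P$, then $Q^*\subseteq P^*$. Applying (5) to the sequence that equals $x$ on $P^*$ and zero elsewhere gives
$$\sum_{Q\subseteq P}|Q|\beta(Q)^2\le15C_1|P|. \tag{6}$$

*Step 3.* For each window choose a longest block $Q=Q(I)$ contained in it. Then $|Q|\le d<4|Q|$, so $Q^*$ contains $I$ and the $d$ preceding periods. For any $p$, put $\eta=\max_{J\subseteq Q^*}|\sum_{t\in J}(x_t-p)|$. Then $|\hat p-p|\le\eta/d$, and therefore $e_x(I)\le2\eta/d$. Thus $e_x(I)\le2\beta(Q)$.

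By (2), the windows with $Q(I)=Q$ have total probability at most $16|Q|\phi(Q)$. Consequently
$$\sum_I\rho(I)e_x(I)^2\le64\sum_Q\phi(Q)|Q|\beta(Q)^2=64\int_0^\infty\sum_{Q:\phi(Q)>y}|Q|\beta(Q)^2\,dy.$$
The maximal blocks with $\phi>y$ are disjoint and lie in $\{t:c_t>y\}$. By (6), the integrand is at most $15C_1|\{t:c_t>y\}|$. Integration proves the lemma with $C_2=960C_1$. □

*Proof of the theorem.* Condition on the window. Let $\omega(z)=\prod_j\hat p^{z_j}(1-\hat p)^{1-z_j}$, which is a function of $(\mathbf I,H_s)$. For fixed $z$, on the event $\omega(z)>0$, define
$$D_j=Y_{1z}\prod_{i\le j}\frac{1(Z_{1i}=z_i)}{q_i(z_i)},\qquad j=0,\dots,d.$$
Assumption 2 gives $E(D_j\mid F_j,Y_{1z})=D_{j-1}$. Hence $E(D_d\mid\mathbf I,H_s)=E(Y_{1z}\mid\mathbf I,H_s)$. Multiplying by $\omega(z)$, summing over $z$, and using Assumption 1 yields
$$E(WY\mid\mathbf I)=E\Big\{\sum_z\omega(z)m(z)\,\Big|\,\mathbf I\Big\}=E\{m(Z^*)\mid\mathbf I\},$$
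where $Z^*$ is drawn from $\omega$ using external randomness. Also $\psi(\mathbf I)=E\{m(Z_0)\mid\mathbf I\}$. Assumption 3 and the Cauchy–Schwarz inequality give (4).

Doob's inequality states that a square-integrable martingale satisfies $E\max_{k\le d}X_k^2\le4EX_d^2$. Applied to the partial sums of $Z_j^*-\hat p$, it gives
$$E\{\|Z^*-(\hat p,\dots,\hat p)\|^2\mid\mathbf I,H_s\}\le1/d.$$
Averaging (4) over windows and using the triangle inequality, we obtain
$$\sum_I\rho(I)b(I)^2\le2\lambda^2E\sum_I\rho_M(I)\Big\{\frac1{|I|}+e_M(I)^2\Big\}.$$
Every design satisfies $\sum_I\rho(I)/|I|=\sum_t\phi(\{t\})\le\mathcal C(\rho)$. Applying this inequality and Lemma 1 to $\rho_M$, with $x=M$, proves the theorem with $C_0=2(1+C_2)$. □

## Appendix 2
## Proof of Theorem 2

The upper bound is Theorem 1. The lower bound has three steps.

*Step 1: Indistinguishable populations.* Let $\xi_1,\dots,\xi_T$ be independent fair signs. In population $\theta\in\{1,-1\}$, the covariate is $L_t=\xi_t$ before the first treated period and $L_t=\theta\xi_t$ from that period on. Suppose that mediators and outcomes are generated from the record so far, the interventions, and independent auxiliary randomness, by rules that do not involve $\theta$.

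In any experiment, $L_t$ is a fair sign independent of the earlier record, the auxiliary randomness, and the treatment decision for period $t$. All other steps follow the same rules in both populations. By induction on $t$, the distribution of the data does not depend on $\theta$.

*Step 2: Their natural effects.* Let $(a_{rt})_{r\le t}$ be an array with $\sum_ra_{rt}^2\le1$ for each $t$. Before treatment, let the mediator take the value
$$M_t=\mu+\sigma\sum_{r\le t}a_{rt}L_r$$
unless it is set by the experimenter. For a window $I$ and $r\in I$, define
$$w_r=\frac1{|I|}\sum_{t\in I,\ t\ge r}a_{rt},\qquad v_a(I)=\sum_{r\in I}w_r^2,\qquad S_I=\frac{\lambda}{\sqrt{v_a(I)}}\sum_{r\in I}w_rL_r,$$
with $S_I=0$ if $v_a(I)=0$. Let the outcome for $I$ be $S_I\bar z$ if the unit is treated throughout $I$, and zero otherwise. Since $ES_I^2\le\lambda^2$, Assumption 3 holds.

The untreated mediator average over $I$ equals $\sigma\sum_{r\in I}w_r\xi_r$ plus a function of $\xi_1,\dots,\xi_s$. Under treatment, $L_r=\theta\xi_r$ for $r\in I$. Therefore
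$$\psi(I)=\theta\lambda\sigma\sqrt{v_a(I)}. \tag{7}$$

For the present theorem take $\mu=\sigma=1/2$ and $a_{rt}=1\{r=r(t)\}$, where $r(t)\le t$ is chosen below. Then $M_t$ is binary and $v_a(I)\le1$. From the first treated period on, let the mediators be independent fair coins. Assumptions 1 and 2 then hold.

*Step 3: Choice of $r(t)$.* I use the following covering fact. If every interval in a finite family has at least half of its points in a set $U$, then the union of the family has at most $4|U|$ points. Indeed, a minimal subfamily with the same union covers each point at most twice, and for that subfamily $\sum|J|\le2\sum|J\cap U|\le4|U|$.

Examine the intervals $J\subseteq\{1,\dots,T\}$ in decreasing order of $\phi(J)$. Select $J$ if at least half of its periods are still unclaimed, and let it claim the set $E_J$ of those periods. Put $r(t)=\min J$ for $t\in E_J$, and $r(t)=t$ for any period left unclaimed. The sets $E_J$ are disjoint, so
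$$v_a(I)\ge|I|^{-2}\sum_{J\text{ selected},\ J\subseteq I}|E_J|^2.$$
Averaging over $\rho$ and using $|E_J|\ge|J|/2$ gives
$$\sum_I\rho(I)v_a(I)\ge\frac12\sum_{J\text{ selected}}|E_J|\phi(J).$$

For $y>0$, let $U_y$ be the union of the $E_J$ over selected intervals with $\phi(J)>y$. Every interval with $\phi>y$, whether selected or not, has at least half of its periods in $U_y$. The union of these intervals is $\{t:c_t>y\}$. The covering fact yields
$$\mathcal C(\rho)\le4\int_0^\infty|U_y|\,dy=4\sum_{J\text{ selected}}|E_J|\phi(J)\le8\sum_I\rho(I)v_a(I).$$

By (7), $\tau(I)=\lambda\sqrt{v_a(I)}/2$ has the stated properties. A method returns the same $\hat\psi(I)$ in both populations, and the average of $\{\hat\psi(I)-\tau(I)\}^2$ and $\{\hat\psi(I)+\tau(I)\}^2$ is at least $\tau(I)^2$. Hence $R(\rho)\ge\lambda^2\mathcal C(\rho)/32$. □

## Appendix 3
## Proof of Theorem 3

(a) Let $j=\lceil n/2\rceil$. Each period lies in at most $j$ intervals of length $j$, so $c_t\ge j^{-1}\sum_{J\ni t,\,|J|=j}\phi(J)$. Summing over $t$ gives
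$$\mathcal C(\rho)\ge\sum_{|J|=j}\phi(J)=\sum_{I:|I|\ge j}\rho(I)\frac{j(|I|-j+1)}{|I|^2}.$$
The last fraction is at least $1/8$ when $n\le|I|<2n$.

(b) Consider only blocks inside $\{1,\dots,N\}$. For $t\le N$ let $g(t)=\max_{P\ni t}\pi(P)/|P|$, and put $G=\sum_tg(t)$. It suffices to prove
$$1+\kappa/2\le G\le2(1+\kappa),\qquad \frac{G}{128h}\le\mathcal C(\rho)\le\frac{40G}{h}. \tag{8}$$

*Comparison of $G$ with $\kappa$.* Put $f=N\pi$ and $f^*=Ng\ge\max(f,1)$. Let $\langle\cdot\rangle$ denote the average over $\{1,\dots,N\}$. For $y\ge1$, the set $\{f^*>y\}$ is a disjoint union of blocks that are maximal among those on which the mean of $f$ exceeds $y$. By maximality each of these means is at most $2y$. Thus
$$y\langle1(f^*>y)\rangle\le\langle f\,1(f^*>y)\rangle\le2y\langle1(f^*>y)\rangle.$$
Dividing by $y$ and integrating over $[1,\infty)$ gives $G-1\le\langle f\log f^*\rangle\le2(G-1)$. Since $f^*\ge f$, and by Jensen's inequality,
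$$\kappa\le\langle f\log f^*\rangle\le\kappa+\log G\le\kappa+G/2.$$
These inequalities prove the first half of (8).

*Upper bound on $\mathcal C$.* A window of length $d$ that contains $t$ begins in $(t-d,t]$. Because $j\sum_{d\ge j}d^{-2}\le2$ for all $j\ge1$,
$$c_t\le\frac2h\max_{d\le4N}\frac{\pi((t-d,t])}{d}.$$
Suppose $c_t>0$, and take a maximizing $d$. Let $\ell$ be the smallest power of two that is at least $\min(d,N)$, so that $\ell<2d$ and $d\le4\ell$. At most two blocks of length $\ell$ meet $(t-d,t]$. One of them, $P$, has $\pi(P)/|P|\ge hc_t/8$, and $t$ lies in $P$ or in the following $4|P|$ periods.

Passing to maximal blocks with $\pi(P)/|P|>y$ gives $|\{t:c_t>8y/h\}|\le5|\{g>y\}|$. Integration yields $\mathcal C(\rho)\le40G/h$.

*Lower bound on $\mathcal C$.* Let $P$ be a block of length $\ell$, and let $J$ consist of the next $\ell$ periods. Every window that begins in $P$ and has length between $2\ell$ and $4\ell$ contains $J$. Hence
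$$\phi(J)\ge\ell\,\pi(P)\frac{2\ell}{h(4\ell)^3}=\frac{\pi(P)}{32h\ell}.$$
The intervals $P\cup J$ with $\pi(P)/|P|>y$ cover $\{g>y\}$, and each has at least half of its periods in $\{t:c_t>y/(32h)\}$. The covering fact of Appendix 2 and integration over $y$ give $G\le128h\,\mathcal C(\rho)$. □

## Appendix 4
## Proof of Theorem 4

Let $v(I)=E\{\operatorname{var}(Z_0\mid H_s)\}$. I first prove
$$\sum_I\frac{v(I)}{|I|+2}\le2\sigma^2T. \tag{9}$$
For $1\le r\le t$, put $\Delta_{rt}=E(M_t\mid H_r)-E(M_t\mid H_{r-1})$. Martingale differences with different values of $r$ are orthogonal. Hence $\sum_{r\le t}E\Delta_{rt}^2\le\sigma^2$, and for $I=\{s+1,\dots,k\}$,
$$v(I)=\frac1{(k-s)^2}\sum_{r=s+1}^kE\Big(\sum_{t=r}^k\Delta_{rt}\Big)^2.$$
The inequality $1/\{d^2(d+2)\}\le\{d^{-2}-(d+1)^{-2}\}/2$ gives $\sum_{d\ge n}1/\{d^2(d+2)\}\le1/(2n^2)$. Summing first over $s<r$ therefore bounds the left side of (9) by
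$$\frac12\sum_{r=1}^TE\sum_{k=r}^T\Big(\frac1{k-r+1}\sum_{t=r}^k\Delta_{rt}\Big)^2.$$
Hardy's inequality states that $\sum_n(n^{-1}\sum_{i\le n}x_i)^2\le4\sum_nx_n^2$ for every real sequence (Hardy, Littlewood, & Pólya, 1952, Theorem 326). The last display is thus at most $2\sum_t\sum_{r\le t}E\Delta_{rt}^2$, which proves (9).

(a) Fix a window. By randomization, conditioning on $\mathbf I=I$ does not change the distribution of the potential variables. Assumptions 1 and 2\* give
$$E(W_HY\mid H_s,L)=\sum_zpr(Z_0=z\mid H_s)\,E(Y_{1z}\mid H_s,L).$$
Hence $b_H(I)=E\{m(Z')-m(Z_0)\}$, where $Z'$ is a fresh draw from the distribution of $Z_0$ given $H_s$. Since $E(Z'-Z_0)^2=2v(I)$, the Cauchy–Schwarz inequality gives $b_H(I)^2\le2\lambda^2v(I)$.

If $m$ is affine, then $Em(Z')=Em(\hat z)$ with $\hat z=E(Z_0\mid H_s)$, and the bound improves to $\lambda^2v(I)$. In both cases apply (9).

(b) The experiment has mean outcome $Em(\hat z)$. Its squared bias is at most $\lambda^2v(I)$, and (9) applies.

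(c) Use Steps 1 and 2 of Appendix 2 with $\mu=0$ and
$$a_{rt}=\frac{\sqrt{t-r+1}-\sqrt{t-r}}{\sqrt{1+(\log T)/4}}.$$
For $j\ge2$,
$$(\sqrt j-\sqrt{j-1})^2=\Big(\int_{j-1}^j\frac{dx}{2\sqrt x}\Big)^2\le\frac14\log\frac j{j-1},$$
so $\sum_ra_{rt}^2\le1$. The sums that define $w_r$ telescope. For a window of length $d$ this gives
$$v_a(I)=\frac{1+2+\dots+d}{d^2\{1+(\log T)/4\}}\ge\frac2{\log T+4}.$$

After treatment begins in period $s+1$, generate the mediator by the same formula as before, with each $L_r$ for $r>s$ replaced by an independent auxiliary sign. The distribution of $Z_1$ given $H_s$ and $L=(L_{s+1},\dots,L_{s+d})$ is then that of $Z_0$ given $H_s$. Also $Y_{1z}$ is a function of $L$. Assumption 2\* therefore holds, and (7) proves (c).

Part (c) gives the final lower bound for every design. For the upper bound, use (b) with $\rho(I)\propto1/(|I|+2)$. Since $\sum_{j\le n}1/j\ge\log n+1/2$, the normalizing constant is
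$$\sum_{d=1}^T\frac{T-d+1}{d+2}=(T+3)\sum_{d=1}^T\frac1{d+2}-T\ge T(\log T-2).\qquad\square$$

## Appendix 5
## Proof of Theorem 5

Use the two populations in Step 1 of Appendix 2, with randomized windows and with mediator $(1+L_t)/2$ before treatment.

For (a) and (b), let the treated mediators be independent fair coins, and let the outcome be zero unless the unit is treated throughout the window. Take $Y_{1z}=\lambda L_{s+d}z_d$ for (a), and $Y_{1z}=\lambda d^{-1}\sum_jL_{s+j}z_j$ for (b). Since $E\{\theta\xi_t(1+\xi_t)/2\}=\theta/2$, both give $\psi(I)=\theta\lambda/2$.

For (c), let the treated mediators be independent coins with success probability $1/2+L_{s+1}/4$, where $s+1$ is the first treated period. Let the outcome be $\lambda L_{s+1}\bar z$ for a unit that is untreated through the end of the window, and zero otherwise. Then $Y_{1z}=0$ and
$$E(Y_{0Z_1})=\lambda E\{\xi_{s+1}(1/2+\theta\xi_{s+1}/4)\}=\theta\lambda/4.$$

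Assumptions 1 and 2 and the stated Lipschitz bounds hold in all three cases. □
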